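# HOW MANY SAMPLE MOMENTS CAN A DENSITY ESTIMATOR INTEGRATE TO? SHARP THRESHOLDS UNDER EXPONENTIAL AND POWER TAILS

Claude

*Autonomous unpublished manuscript*

SUMMARY. Bierens' normal kernel estimator is a density whose first two moments equal the sample moments. We ask how far this property can be extended. For $n$ observations from a $k$-variate normal distribution, a uniformly consistent nonnegative estimator can reproduce all sample moments up to order

$$\frac{1+o(1)}{k}\sqrt{\frac{8}{3k-1}}\;\frac{(\log n)^{3/2}}{(\log\log n)^{1/2}}$$

and no further. Below this order a slightly reweighted normal kernel estimator suffices. Above it, every density with these moments has a high spike at an extreme observation. For densities within constant factors of an elliptical density with exponential-power tails, or with power tails and finite variance, we find the corresponding threshold for each $L^q$ norm, $1<q\le\infty$, and the exact exponent of the largest admissible window width.

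## 1. INTRODUCTION

Smoothing with a nonnegative kernel inflates the sample variance. Bierens (1983) removed this defect by contracting the data towards their mean. His sample moments integrating normal kernel (SMINK) estimator is a density, reproduces the first and second sample moments, and is uniformly consistent. The same correction was later studied by Jones (1991) and West (1993). A fixed number of further moments can be imposed by exponential tilting (Efron and Tibshirani, 1996) or by reweighting the kernels (Hall and Presnell, 1999).

Less is known when the number $m$ of moments grows with the sample size $n$. Barron and Sheu (1991) obtain convergence rates for the maximum entropy estimator on a compact interval, for smooth positive densities and $m^3/n\to0$. On the real line, Wu and Lindquist (2022) construct densities matching the sample moments up to a prescribed even order. They discuss consistency without a condition linking $m$ to $n$. We know of no earlier determination of how fast $m$ may grow when the support is unbounded.

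We shall determine this growth, including its constant, in every dimension and for two families of tails. Let $x_1,\dots,x_n$ be independent with density $h$ on $\mathbb R^k$, where $k$ is fixed. Write $\mathcal P_m$ for the real polynomials of total degree at most $m$. Let $\mathcal D_n(m)$ be the set of probability densities $f$ such that

$$\int p(x)f(x)\,dx=\frac1n\sum_{j=1}^np(x_j)\qquad\text{for all }p\in\mathcal P_m. \tag{1.1}$$

The case $m=2$ gives Bierens' conditions (a), (b) and (c). The difficulty comes from nonnegativity. A signed kernel whose Fourier transform is smooth, compactly supported and equal to one near the origin yields (1.1) for all $m$ at once.

Section 2 concerns the largest window width of a normal kernel estimator in $\mathcal D_n(m)$. It also shows that (1.1) eventually forces a spike on every density, however constructed. In Section 3 we evaluate the distance from $h$ to $\mathcal D_n(m)$ and deduce the thresholds for consistency and for rates of convergence. Section 4 gives some numerical values. Densities with bounded support are not covered by our asymptotic results.

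Two ideas in the proofs come from numerical analysis. Multiplying a Chebyshev polynomial by a factor that annihilates unwanted points is standard for the Lanczos method (Saad, 1980; see also Kuijlaars, 2000). The growth of polynomials bounded on a finite set was studied for equally spaced points by Coppersmith and Rivlin (1992). What we need are upper and lower bounds that match at the edge of a multivariate random sample.

## 2. NORMAL KERNEL ESTIMATORS UNDER HIGHER INTEGRAL CONDITIONS

**2.1. The largest window width.** Let $V_n$ be the sample variance matrix (with divisor $n$), assumed nonsingular, and let $\phi_\gamma$ be the $N(0,\gamma^2V_n)$ density. Put

$$\gamma_n(m)=\sup\{\gamma>0:\ \phi_\gamma*F\in\mathcal D_n(m)\text{ for some probability distribution }F\},$$

with $\sup\emptyset=0$. Thus both the centres and the weights of the kernels are free. For $k=1$, Lindsay (1989) describes the largest normal variance compatible with given moments as a root of a determinant. We shall instead compare it with the smallest constant $M_n(d)\le\infty$ for which

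$$\sum_j\nabla p(x_j)'V_n\nabla p(x_j)\le M_n(d)^2\sum_jp(x_j)^2\qquad(p\in\mathcal P_d).$$

**Theorem 1:** *For every data set with $V_n$ nonsingular and every $d\ge1$, we have $\gamma_n(2d)\le\sqrt d/M_n(d)$. If $k=1$, then also $\gamma_n(2d)\ge1/M_n(d)$.*

*Proof:* Appendix.

Since $M_n(1)=1$, the range $0<\gamma\le1$ of the SMINK estimator cannot be enlarged, and $\gamma_n(2)=1$. For large $d$ the constant $M_n(d)$ depends on the sparse outer part of the sample. We therefore need a hypothesis on the tails.

**2.2. Tail conditions.** From now on we make the following assumption.

*Assumption:* After a nonsingular affine change of coordinates, $c\,h_0(|x|)\le h(x)\le C\,h_0(|x|)$ for all $x$, where $c,C>0$ and

$$\text{Case I: }\ h_0(r)=\exp(-r^\alpha),\ \alpha>0;\qquad\text{Case II: }\ h_0(r)=(1+r)^{-k-\alpha},\ \alpha>2.$$

No smoothness is required. Case I with $\alpha=2$ contains all nonsingular normal laws. Case II contains the multivariate $t$ laws with $\alpha$ degrees of freedom. For $a>0$ define

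$$m_n(a)=\begin{cases}2a\sqrt{\dfrac{\alpha}{3k-1}}\ \dfrac{(\log n)^{3/2}}{(\log\log n)^{1/2}}&\text{in Case I},\\[3ex]\dfrac{2(1+a\alpha)}{k}\ \dfrac{\log n}{\log\log n}&\text{in Case II}.\end{cases} \tag{2.1}$$

We abbreviate "with probability tending to one" to w.h.p.

**2.3. A reweighted estimator.** Following Hall and Presnell (1999), consider

$$\tilde h_n(x\mid\gamma)=\sum_{j=1}^nw_j\,\phi_\gamma(x-x_j). \tag{2.2}$$

Condition (1.1) is linear in the weights. Minimizing $\max_j|nw_j-1|$ subject to it is therefore a linear program, which involves only the data, $m$ and $\gamma$.

**Theorem 2:** *Let the Assumption hold, let $m\sim m_n(a)$, and let $b>a$. Then w.h.p., for every $\gamma\in(0,n^{-b}]$, there are weights such that*

$$\tilde h_n(\cdot\mid\gamma)\in\mathcal D_n(m)\qquad\text{and}\qquad\max_j|nw_j-1|\le n^{-(b-a)/2}.$$

*Proof:* Appendix.

The ratio of (2.2) to the ordinary kernel estimator thus tends to one uniformly in $x$. In particular, *if $h$ is also continuous and $\gamma=n^{-b}$ with $a<b<1/k$, then (2.2) is uniformly consistent.*

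To see this, let $V$ be the variance matrix of $h$. W.h.p. $(1-\varepsilon)V\le V_n\le(1+\varepsilon)V$. Up to factors $1+O(\varepsilon)$, the ordinary estimator then lies between two kernel estimators with nonrandom window matrices. These are uniformly consistent, because $h$ is uniformly continuous, $\gamma\to0$ and $n\gamma^k/\log n\to\infty$ (Devroye and Wagner, 1980).

**2.4. A forced Dirac catastrophe.** When its window is too narrow, a kernel estimator breaks up into peaks at the observations. This is the Dirac catastrophe discussed by Bierens. The next result shows that the integral conditions alone produce such a peak.

**Theorem 3:** *Let the Assumption hold, let $m\sim m_n(a)$, and let $0<b<a$. Then w.h.p. there is a ball $B$ of radius $n^{-b}$, centred at an observation, such that*

$$\int_Bh\le n^{-1-b/2},\qquad\text{whereas}\qquad\int_Bf\ge\frac1{2n}\quad\text{for every }f\in\mathcal D_n(m).$$

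*Proof:* Appendix.

The same mechanism shows that moving the centres of the kernels cannot improve the exponent in Theorem 2.

**Theorem 4:** *Let the Assumption hold and let $m\sim m_n(a)$. Then*

$$\operatorname{plim}\ \frac{\log\gamma_n(m)}{\log n}=-a.$$

*Proof:* Appendix.

Informally, the constant in Case I arises as follows. The sample controls polynomials of degree $m$ on a ball that leaves out about $(\log n)^{(3k-1)/2}$ observations. A slab circumscribing this ball leaves out only about $(\log n)^k$ of them, and these can be annihilated by a polynomial whose degree is negligible compared with $m$. The outermost observation exceeds the radius of the ball by a factor of about

$$1+\frac{(3k-1)\log\log n}{2\alpha\log n}.$$

Over this distance a Chebyshev polynomial of degree $m_n(a)/2$ grows by about $n^a$.

## 3. ARBITRARY DENSITY ESTIMATORS

**3.1. The error imposed by the integral conditions.** For $1\le q\le\infty$ put

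$$\delta_n(m,q)=\inf\{\|f-h\|_q:\ f\in\mathcal D_n(m)\},$$

with $\inf\emptyset=\infty$. No nonnegative estimator satisfying (1.1) has a smaller error, even if it is allowed to know $h$.

**Theorem 5:** *Let the Assumption hold, let $m\sim m_n(a)$, and put $\xi=ak(1-1/q)-1$. In Case I,*

$$\operatorname{plim}\ \frac{\log\delta_n(m,q)}{\log n}=\max\left(\xi,-\tfrac12\right). \tag{3.1}$$

*In Case II, (3.1) holds if $\xi\ge-\frac12$, and otherwise $\delta_n(m,q)\le n^{-1/2+o_p(1)}$.*

*Proof:* Appendix.

**3.2. How to choose the number of moments.** The following theorem says when the conditions can be imposed on a given estimator without spoiling its rate.

**Theorem 6:** *Let the Assumption hold, let $1<q\le\infty$ and $0\le\beta<\frac12$, and put*

$$a^*=\frac{1-\beta}{k(1-1/q)}.$$

*(i) If $\limsup m/m_n(a^*)<1$, then for every estimator $\hat h_n\in L^q$ there is an estimator $f_n$, belonging to $\mathcal D_n(m)$ w.h.p., such that*

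$$\|f_n-h\|_q\le2\|\hat h_n-h\|_q+o_p(n^{-\beta}).$$

*For $q=2$ the factor 2 may be replaced by 1.*

*(ii) If $\liminf m/m_n(a^*)>1$, then $n^\beta\delta_n(m,q)\to\infty$ in probability.*

*Proof:* The quantity $\delta_n(m,q)$ is nondecreasing in $m$, and $\xi=-\beta$ at $a=a^*$. Theorem 5 with $a$ slightly larger than $a^*$ gives (ii). With $a$ slightly smaller, it gives $\delta_n(m,q)=o_p(n^{-\beta})$ in (i).

Select $f_n\in\mathcal D_n(m)$ measurably so as to minimize $\|f-\hat h_n\|_q$ within $1/n$. The triangle inequality yields

$$\|f_n-h\|_q\le2\|\hat h_n-h\|_q+\delta_n(m,q)+1/n.$$

For $q=2$, let $\Pi$ be the projection onto the $L^2$ closure of the convex set $\mathcal D_n(m)\cap L^2$. Since $\Pi$ is nonexpansive, $\|\Pi\hat h_n-h\|_2\le\|\hat h_n-h\|_2+\delta_n(m,2)$. Take $f_n$ within $1/n$ of $\Pi\hat h_n$. Q.E.D.

For continuous $h$, the choice $\beta=0$, $q=\infty$ shows that the threshold for uniform consistency is $m_n(1/k)$. Below it, the estimator (2.2) with a suitable window is uniformly consistent. Above it, the uniform error of every member of $\mathcal D_n(m)$ tends to infinity. For the integrated square error the threshold is $m_n(2/k)$.

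## 4. A NUMERICAL ILLUSTRATION

For normal data, $m_n(1/k)$ is the expression in the Summary. For the $t$ law with $\alpha>2$ degrees of freedom it equals $2(k+\alpha)k^{-2}\log n/\log\log n$. At $n=10^6$ the rounded values are as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| normal | 63 | 20 | 11 | 5 |
| $t$, four degrees of freedom | 53 | 16 | 8 | 4 |

These are leading asymptotic terms only and should not be read as finite sample bounds. If one insists on the customary window $n^{-1/(k+4)}$, Theorem 4 puts the threshold at $m_n(1/(k+4))$. For normal data this is the fraction $k/(k+4)$ of the tabulated value.

## Appendix

We work in the coordinates of the Assumption. An affine change preserves (1.1), $\gamma_n(m)$ and the weights. It alters norms and radii by constant factors, which are absorbed by a small change in $b$.

Except in Lemma A and the proof of Theorem 1, $m\sim m_n(a)$ and $n$ is large. Positive constants $c,C$ may change from line to line. We write $P(E)=\int_Eh$, and $|E|$ for Lebesgue measure.

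*Polynomial inequalities.* Let $T_m(\cosh u)=\cosh mu$ be the Chebyshev polynomial. We use the following classical facts for $p\in\mathcal P_m$.

- (Chebyshev) $|p(y)|\le T_m(|y|)\max_{|z|\le1}|p(z)|$ for $|y|\ge1$. Also $T_m(1+t)\le e^{m\sqrt{2t}}$ for $t\ge0$.
- (Markov; Kellogg, 1928) On a cube of side $D$ with edges parallel to the axes, or on a ball of radius $D$, $\max|\partial p/\partial x^{(i)}|\le2m^2D^{-1}\max|p|$.
- (Bernstein) On a circle, the derivative of $p$ with respect to the angle is at most $m$ times the maximum of $|p|$ on that circle.
- (Brudnyi and Ganzburg, 1973) If $E$ is a subset of positive measure of a convex body $G\subset\mathbb R^k$, then $\max_G|p|\le(4k|G|/|E|)^m\sup_E|p|$.

*The tails.* Put $L=\log n$ and $\ell=\log L$. We treat both cases together by means of the following notation, in which $s$ is real.

| | $\kappa$ | $s^*$ | $r_s^\alpha$ | $A(u)$ |
|---|---|---|---|---|
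| Case I | $L$ | $(3k-1)/2$ | $L+(k/\alpha-1-s)\ell$ | $a\sqrt{u/s^*}$ |
| Case II | $1$ | $k$ | $nL^{-s}$ | $(a+1/\alpha)u/k-1/\alpha$ |

The radii $r_s$ decrease with $s$, and $r_s/r_0=L^{O(1)}$ for fixed $s$. The function $A$ is continuous, with $A(s^*)=a$. Moreover, for every $\varepsilon>0$,

$$L^{s^*}=L^k\kappa^{(k-1)/2},\qquad\kappa+L^{1-\varepsilon}=o(m),\qquad m=o(L\sqrt\kappa). \tag{A1}$$

For fixed $s$ and all unit vectors $\theta$,

$$nr_s^kh_0(r_s)\asymp\kappa L^s,\qquad nP(|x|>r_s)\asymp L^s,\qquad nP(|\theta'x|>r_s)\le CL^s\kappa^{-(k-1)/2}. \tag{A2}$$

The first relation is immediate. For the other two, use polar coordinates with $|x|=r_s(1+t)$. The fraction of this sphere on which $|\theta'x|>r_s$ is at most $C\min(t,1)^{(k-1)/2}$, and for fixed $u\ge0$

$$\int_0^\infty\min(t,1)^u(1+t)^{k-1}\frac{h_0(r_s(1+t))}{h_0(r_s)}\,dt\asymp\kappa^{-1-u}.$$

We also have

$$h_0(r(1+1/\kappa))\asymp h_0(r)\qquad\text{for }r\le2r_{-1}. \tag{A3}$$

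Finally, fix $s<t$. Then $\operatorname{arcosh}(r_s/r_t)$ is asymptotic to $\{2(t-s)\ell/(\alpha L)\}^{1/2}$ in Case I and to $(t-s)\ell/\alpha$ in Case II. By (2.1), for integers $\mu\sim m/2$,

$$T_\mu(r_s/r_t)=r_0\,n^{A(t-s)+o(1)},\qquad T_m(r_s/r_t)=r_0^2\,n^{2A(t-s)+o(1)}. \tag{A4}$$

Our first lemma is a form of an inequality of Nevai and Totik (1986). We include its short proof.

**Lemma A:** *Let $g$ be a univariate polynomial of degree at most $m$, where $m\ge3$, with $|g(t)|\le e^{|t|}$ on $\mathbb R$. Then $|g'(0)|\le C\log m$.*

*Proof:* Put $\psi(t)=t$ for $t\le m$ and $\psi(t)=m\log(2et/m)$ for $t>m$. The Chebyshev bound applied to $[-m,m]$ gives $\log|g(t)|\le\psi(|t|)$. Hence, for $|u|\le1$ and $v\ne0$,

$$\log|g(u+iv)|\le\frac1\pi\int\frac{|v|\,\psi(|u+t|)}{t^2+v^2}\,dt\le2+|v|\int_1^\infty\frac{\psi(2t)}{t^2}\,dt\le2+C|v|\log m.$$

So $|g|\le C$ on the disc of radius $1/\log m$ about zero, and Cauchy's estimate applies. Q.E.D.

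**Lemma B:** *Let $b>a$. There is $\varepsilon\in(0,1)$ such that, with $R=r_{-\varepsilon}$, w.h.p. all observations lie in $|x|\le R$ and*

$$\max_{|x|\le R}|p(x)|\le R^2n^{2b}\max_j|p(x_j)|\qquad\text{for all }p\in\mathcal P_m.$$

*Proof:* Choose $\varepsilon$ with $A(s^*+2\varepsilon)<b$. The first assertion follows from (A2). Put $\rho=r_{s^*+\varepsilon}$ and pass to the variable $y=x/\rho$. By the Chebyshev bound and (A4), it suffices to prove that w.h.p.

$$S_0:=\max_{|y|\le1}|p(y)|\le2\max_j|p(y_j)|\qquad\text{for all }p\in\mathcal P_m. \tag{A5}$$

*Step 1: Occupied cells.* Let

$$\lambda=\kappa L,\qquad\tau=\frac1{\lambda\ell^2},\qquad\omega=\frac1{L\sqrt\kappa}.$$

Cover the ball $|y|\le\frac12$ by cubes of diameter $\tau$. Cover the shell $\frac12\le|y|\le1+1/\kappa$ by subsets of the form $\{t\theta:t\in I,\ \theta\in U\}$. Here $I$ is an interval of length $\tau$, and $U$ is a spherical cap of angular radius $\omega$ (a single point if $k=1$). In all, $L^{O(1)}$ cells suffice.

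By (A2) and (A3), $n$ times the density of $y_j$ is at least $c\kappa L^{s^*+\varepsilon}$ on these cells. By (A1), the expected number of observations in a cell of the shell is at least

$$c\kappa L^{s^*+\varepsilon}\tau\omega^{k-1}=cL^\varepsilon/\ell^2.$$

For a cube the expected number is at least $cL^\varepsilon/\ell^{2k}$ in Case II, and at least $n^{1-(3/4)^\alpha+o(1)}$ in Case I. Each cell is therefore empty with probability at most $\exp(-L^{\varepsilon/2})$. So w.h.p. all cells are occupied.

*Step 2: A weighted maximum.* Put $W(y)=\exp\{\lambda(|y|-1)_+\}$ and $S_1=\max_y|p(y)|/W(y)\ge S_0$. For $|y|=1+t$ we have $|p(y)|\le S_0e^{m\sqrt{2t}}$. This is at most $S_0W(y)$ once $t\ge2m^2/\lambda^2$, and $2m^2/\lambda^2=o(1/\kappa)$ by (A1). Hence $S_1$ is attained at a point $z$ with $|z|\le1+1/\kappa$, and $|p(z)|\ge S_0$.

For unit vectors $\theta$ we have $|p(y+t\theta)|\le S_1W(y)e^{\lambda|t|}$. Lemma A gives $|\nabla p(y)|\le C\lambda\ell S_1W(y)$, and so

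$$|\nabla p(y)|\le C\lambda\ell\,|p(z)|\qquad\text{whenever }\big||y|-|z|\big|\le\tau. \tag{A6}$$

*Step 3: Comparison with an observation.* Let $y_j$ lie in a cell containing $z$. If the cell is a cube, (A6) gives $|p(y_j)-p(z)|\le C|p(z)|/\ell$.

Otherwise, move from $z$ to $y_j$ by a rotation through an angle at most $2\omega$, followed by a radial step of length at most $\tau$. On the sphere $|y|=|z|$ we have $|p|\le|p(z)|$. By Bernstein's inequality and (A6), the total change in $p$ is at most $(2m\omega+C/\ell)|p(z)|$, and $m\omega\to0$ by (A1).

In both cases $|p(y_j)|\ge\frac12|p(z)|$, which proves (A5). Q.E.D.

**Lemma C:** *Let $0<b<a$. W.h.p. there are an observation $x_j$ with $|x_j|\ge r_{1/2}$ and a polynomial $p$ of degree at most $m/2-1$ such that*

$$p(x_j)=1,\qquad\sum_ip(x_i)^2|x_i-x_j|^2\le\tfrac14n^{-2b},\qquad p(x)^2\le\tfrac32\ \text{ for }|x-x_j|\le n^{-b}.$$

*Proof:* Choose $\varepsilon\in(0,\frac13)$ with $A(s^*-3\varepsilon)>b$, and put $R=r_{-\varepsilon}$ and $\rho=r_{s^*-\varepsilon}$. By (A2), w.h.p. all observations lie in $|x|\le R$ and at least one lies in the shell $r_\varepsilon\le|x|\le R$.

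Take a grid of cubes of diameter $r_\varepsilon/L^2$, and keep the $L^{O(1)}$ cubes that meet this shell. By (A3), $h$ varies by a bounded factor on each. For each such cube $Q$, let $\theta_Q$ be the direction of a fixed point of $Q$ in the shell. Every $x$ within distance $n^{-b}$ of $Q$ then satisfies

$$\theta_Q'x\ge r_{2\varepsilon}>\rho,\qquad|x|\le2R. \tag{A7}$$

*Step 1: Annihilating the observations outside a slab.* By (A1) and (A2), the expected number of observations with $|\theta_Q'x_i|>\rho$ is at most $CL^{k-\varepsilon}$. By the binomial tail bound, w.h.p. the actual number is at most $L^{k-\varepsilon/2}$ for every $Q$.

Let $d=\lceil kL^{1-\varepsilon/(2k)}\rceil$, so that $\dim\mathcal P_d>L^{k-\varepsilon/2}$. For each $j$ and $Q$, choose $\pi_{j,Q}\in\mathcal P_d$ with $\max_Q|\pi_{j,Q}|=1$ that vanishes at all $x_i$, $i\ne j$, with $|\theta_Q'x_i|>\rho$. If there is no such polynomial, put $\pi_{j,Q}=1$. Make this choice by a measurable rule that does not involve $x_j$.

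By the Brudnyi–Ganzburg inequality, the subset of $Q$ where $|\pi_{j,Q}|\le(4kL)^{-d}$ has measure at most $|Q|/L$. Conditionally on the other observations, $x_j$ falls in it with probability at most $CP(Q)/L$. By (A2) and (A7), the sum of these probabilities over $j$ and $Q$ is at most $CL^{2\varepsilon-1}\to0$. Thus w.h.p. $|\pi_{j,Q}(x_j)|>(4kL)^{-d}$ whenever $x_j\in Q$.

Now take an observation $x_j$ in the shell, with its cube $Q$. Put $\pi=\pi_{j,Q}/\pi_{j,Q}(x_j)$ and $\theta=\theta_Q$. Apply the Brudnyi–Ganzburg inequality to $Q$ as a subset of the ball $|x|\le2R$, and then Kellogg's inequality. Since $d\ell=o(L)$, we get

$$\max_{|x|\le2R}\big(|\pi|+|\nabla\pi|\big)\le L^{O(d)}=n^{o(1)}. \tag{A8}$$

*Step 2: Damping the centre of the sample.* Let $\nu=\lceil(\alpha+k)\kappa\rceil$. In both cases $r^{2\nu}h_0(r)$ increases on $[0,\rho]$. Hence

$$E\sum_i\min(1,|x_i|/\rho)^{2\nu}\le Cn\rho^kh_0(\rho)+nP(|x|>\rho)=L^{O(1)}.$$

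The sum itself is therefore at most $L^{O(1)}$ w.h.p.

*Step 3: The polynomial.* Put $\mu=\lfloor m/2\rfloor-1-\nu-d$. By (A1), $\mu\sim m/2$. Define

$$g(t)=t^\nu T_\mu(t),\qquad p(x)=\pi(x)\,\frac{g(\theta'x/\rho)}{g(\theta'x_j/\rho)}.$$

Then $p(x_j)=1$. For $i\ne j$, either $\pi(x_i)=0$, or $|\theta'x_i|\le\rho$ and consequently $|g(\theta'x_i/\rho)|\le\min(1,|x_i|/\rho)^\nu$. From (A7), (A8), Step 2 and (A4),

$$\sum_ip(x_i)^2|x_i-x_j|^2\le\frac{R^2n^{o(1)}}{T_\mu(r_{2\varepsilon}/\rho)^2}=n^{-2A(s^*-3\varepsilon)+o(1)}\le\tfrac14n^{-2b}.$$

Finally, $0\le g'/g\le\nu+\mu^2$ on $[1,\infty)$. Together with (A7) and (A8), this shows that $p=1+o(1)$ on the ball $|x-x_j|\le n^{-b}$. Q.E.D.

**Proof of Theorem 1:** Let $z$ be normal with variance matrix $\gamma^2V_n$, and let $p\in\mathcal P_d$. Expansion in Hermite polynomials gives

$$\gamma^2E\,\nabla p(z)'V_n\nabla p(z)\le d\,Ep(z)^2.$$

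This inequality is preserved by mixing, and both integrands lie in $\mathcal P_{2d}$. So if $\phi_\gamma*F\in\mathcal D_n(2d)$, then $M_n(d)\le\sqrt d/\gamma$.

Now let $k=1$ and $\gamma M_n(d)<1$. Write $\|p\|^2=n^{-1}\sum_jp(x_j)^2$. This is a norm on $\mathcal P_d$: since $M_n(d)<\infty$, if $\|p\|=0$ then all derivatives of $p$ vanish at the data. The operators $H_t=\exp(\frac t2\partial_x^2)$ satisfy

$$H_t(g^2)=\sum_{i\ge0}\frac{t^i}{i!}\big((H_tg)^{(i)}\big)^2$$

for polynomials $g$. For $t>0$ this is Parseval's identity for Hermite polynomials. It extends to all $t$ because both sides are polynomials in $t$.

Put $t=\gamma^2V_n$ and $\Lambda(g)=n^{-1}\sum_jH_{-t}g(x_j)$. For $0\ne g\in\mathcal P_d$ and $p=H_{-t}g$,

$$\Lambda(g^2)=\sum_{i\ge0}\frac{(-t)^i}{i!}\|p^{(i)}\|^2\ge\big(1-\gamma^2M_n(d)^2\big)\|p\|^2>0,$$

because the terms alternate in sign and decrease in size. Thus the Hankel matrix of $\Lambda$ is positive definite, and $\Lambda(1)=1$. Hence $\Lambda$ is represented on $\mathcal P_{2d}$ by a probability distribution $F$ (Akhiezer, 1965). For $g\in\mathcal P_{2d}$ we obtain $\int g\,(\phi_\gamma*F)=\Lambda(H_tg)=n^{-1}\sum_jg(x_j)$, as required. Q.E.D.

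**Proof of Theorem 2:** Apply Lemma B with $(a+b)/2$ in place of $b$, and let $R$ be the resulting radius. W.h.p. $V_n$ and $V_n^{-1}$ are bounded by a constant. On $\mathcal P_m$, convolution with $\phi_\gamma$ is the invertible operator

$$H=\exp\big(\tfrac12\gamma^2\,\nabla'V_n\nabla\big).$$

Consider a cube of side $D$ or a ball of radius $D$, where $D\ge1/L$. Applying the Markov–Kellogg inequality to each term of the exponential series gives, on this set and for all $\gamma\le n^{-b}$,

$$\max|H^{\pm1}p-p|\le C\gamma^2m^4D^{-2}\max|p|. \tag{A9}$$

None of the events used below depends on $\gamma$.

*Step 1: A partition.* In Case I, partition $\mathbb R^k$ into cubes of side $1/L$. In Case II, use $[-1,1]^k$ and, for each $i\ge0$, the $3^k-1$ cubes of side $2\cdot3^i$ that make up $[-3^{i+1},3^{i+1}]^k\setminus[-3^i,3^i]^k$. In either case at most $L^{O(1)}$ cubes meet $|x|\le R$, and on each of these $h\asymp P(Q)/|Q|$.

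Call such a cube *full* if $nP(Q)\ge L^K$, where $K$ is a large constant. Let $O$ be the complement of the union of the full cubes, and let $J=\{j:x_j\in O\}$. By (A2) and the definition of a full cube,

$$\sup_Oh\le n^{-1+o(1)},\qquad P(O)\le n^{-1+o(1)},\qquad\#J\le n^{o(1)}\ \text{ w.h.p.} \tag{A10}$$

*Step 2: The observations in $O$.* By (A9) on the ball of radius $R$, together with (A10) and Lemma B,

$$\Big|\frac1n\sum_{j\in J}(H^{-1}p-p)(x_j)\Big|\le n^{-1-(b-a)+o(1)}\max_{1\le j\le n}|p(x_j)|\qquad(p\in\mathcal P_m).$$

By the Hahn–Banach theorem, the functional inside the absolute value equals $\sum_{j=1}^nv_jp(x_j)$ for some $v_j$ with

$$\sum_j|v_j|\le n^{-1-(b-a)+o(1)}. \tag{A11}$$

Replacing $p$ by $Hp$ gives

$$\frac1n\sum_{j\in J}p(x_j)=\frac1n\sum_{j\in J}Hp(x_j)+\sum_{j=1}^nv_jHp(x_j). \tag{A12}$$

*Step 3: The full cubes.* Divide each full cube $Q$ into $(4km^2)^k$ equal subcubes. The expected count in each subcube is at least $cnP(Q)m^{-2k}$, which exceeds $L$ if $K$ is large. So w.h.p. all these counts are within a factor 2 of their expectations.

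By the Markov–Kellogg inequality, $|p|\ge\frac12\max_Q|p|$ on a subcube containing a maximum point of $|p|$. If $Q$ contains $n_Q$ observations, it follows that

$$n_Q\max_Q|p|\le Cm^{2k}\sum_{x_j\in Q}|p(x_j)|.$$

With (A9), this gives

$$\Big|\sum_{x_j\in Q}(H^{-1}p-p)(x_j)\Big|\le\gamma^2L^{O(1)}\sum_{x_j\in Q}|p(x_j)|.$$

As in Step 2, the Hahn–Banach theorem provides numbers $u_j$ with $|u_j|\le\gamma^2L^{O(1)}$ and

$$\sum_{x_j\in Q}p(x_j)=\sum_{x_j\in Q}(1+u_j)Hp(x_j). \tag{A13}$$

Put $u_j=0$ for $j\in J$, and let $w_j=(1+u_j)/n+v_j$. Then (A12) and (A13) give (1.1) for the estimator (2.2). The bound on $|nw_j-1|$, and hence the positivity of the weights, follows from (A11) and the bound on $u_j$. Q.E.D.

**Proof of Theorem 3:** Take $x_j$ and $p$ from Lemma C, and let $B$ be the ball of radius $n^{-b}$ about $x_j$. On $B$ we have $h\le Ch_0(r_1)\le n^{-1+o(1)}$, which gives the first assertion.

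Let $f\in\mathcal D_n(m)$. Both $p^2$ and $p^2|x-x_j|^2$ belong to $\mathcal P_m$, so

$$\int p^2f\ge\frac1n,\qquad\int_{B^c}p^2f\le n^{2b}\int p^2|x-x_j|^2f\le\frac1{4n}.$$

Hence $\frac32\int_Bf\ge\int_Bp^2f\ge3/(4n)$. Q.E.D.

**Proof of Theorem 4:** Theorem 2 gives $\gamma_n(m)\ge n^{-b}$ w.h.p. for every $b>a$.

For $0<b<a$, take $p$ from Lemma C and put $g(x)=p(x)(x^{(1)}-x_j^{(1)})$. Then $\nabla g(x_j)$ is a unit vector and $\sum_ig(x_i)^2\le n^{-2b}$. So w.h.p. $M_n(\lfloor m/2\rfloor)\ge cn^b$, and Theorem 1 gives $\gamma_n(m)\le C\sqrt m\,n^{-b}$. Q.E.D.

**Proof of Theorem 5:**

*Step 1: The upper bound.* Let $b>a$ and $\gamma=n^{-b}$, and keep the notation of Steps 1 and 2 in the proof of Theorem 2. For a full cube $Q$, let $e_i$ run through the products of Legendre polynomials of total degree at most $m$, orthonormal for the uniform distribution on $Q$. There are at most $(m+1)^k$ of them, and $|e_i|\le(2m+1)^{k/2}$ on $Q$. Define

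$$\Lambda_Q(p)=\Big\{\frac1n\sum_{x_j\in Q}p(x_j)-\int_Qph\Big\}+\sum_{x_j\in Q}v_jHp(x_j),\qquad g_Q=\frac1{|Q|}\sum_i\Lambda_Q(e_i)e_i.$$

Then $\int_Qp\,g_Q=\Lambda_Q(p)$ for $p\in\mathcal P_m$. By (A12), condition (1.1) holds for

$$f=\sum_{Q\text{ full}}(h+g_Q)1_Q+\sum_{j\in J}\Big(\frac1n+v_j\Big)\phi_\gamma(\cdot-x_j).$$

For $p=e_i$, the expression in braces has mean zero and variance at most $(2m+1)^kP(Q)/n$. By (A9) and (A11), the remaining sum in $\Lambda_Q(e_i)$ is at most $2(2m+1)^{k/2}/n$ in absolute value. A second moment bound, summed over the $L^{O(1)}$ pairs $(Q,i)$, shows that w.h.p.

$$\max_Q|g_Q|\le L^{C_1}\,\frac{\sqrt{P(Q)/n}}{|Q|}\qquad\text{for all full }Q,$$

where $C_1$ does not depend on $K$. Thus $|g_Q|\le CL^{C_1-K/2}h$ on $Q$. Choosing $K>2C_1$ makes $f$ nonnegative, so $f\in\mathcal D_n(m)$. Using $|Q|\ge L^{-k}$ and (A10), we obtain

$$\|f-h\|_q\le\sum_{Q\text{ full}}\|g_Q1_Q\|_q+\|h1_O\|_q+\frac{2\,\#J}{n}\|\phi_\gamma\|_q\le n^{-1/2+o(1)}+n^{bk(1-1/q)-1+o(1)}.$$

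Now let $b\downarrow a$.

*Step 2: The lower bound $\xi$.* Let $0<b<a$ and take $B$ from Theorem 3. W.h.p., for every $f\in\mathcal D_n(m)$,

$$\|f-h\|_q\,|B|^{1-1/q}\ge\int_B(f-h)\ge\frac1{4n}.$$

Hence $\delta_n(m,q)\ge cn^{bk(1-1/q)-1}$. Now let $b\uparrow a$.

*Step 3: The lower bound $-\frac12$ in Case I.* W.h.p. all observations lie in $|x|\le2r_0$. Put $R_1=8r_0$ and $\nu=\lceil L\rceil$, so that $2\nu\le m$. For $f\in\mathcal D_n(m)$,

$$\int_{|x|>R_1}|x|f\le R_1\int(|x|/R_1)^{2\nu}f\le R_14^{-2\nu}\le\frac1n.$$

By the Assumption, also $\int_{|x|>R_1}|x|h\le1/n$. By the central limit theorem, w.h.p. the first coordinate of the sample mean differs from its expectation by at least $n^{-1/2}/L$. Therefore

$$\Big|\int_{|x|\le R_1}x^{(1)}(f-h)\Big|\ge\frac{n^{-1/2}}{2L}.$$

Since $R_1=L^{O(1)}$, Hölder's inequality gives $\|f-h\|_q\ge n^{-1/2-o(1)}$. Q.E.D.
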